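# On Near-Optimal Operation of Storage Fleets at a Common Bus with Polynomially Many States

Claude

*Autonomous unpublished manuscript*

*Abstract*—**One ideal storage device facing stochastic prices can be operated on a small set of states that does not depend on the prices. When many devices share a bus and their joint output determines the revenue, the usual state space grows exponentially with their number.**

**We show that a small margin in size removes this growth. Every fleet of lossless devices with symmetric rate limits that does not start almost empty is, up to a factor $1-\epsilon$ in size, causally equivalent to a finite-state machine. For fixed $\epsilon$, the number of states is polynomial in the horizon and independent of the number and ratings of the devices. This gives polynomial-time schemes for operating and dimensioning such fleets, up to that margin, under finite-state Markov uncertainty and any nondecreasing revenue. For concave revenue, the computed policy earns a fraction $1-\epsilon$ of the optimum. For lossy devices with bounded parameter ratios and concave piecewise linear revenue, we give a scheme that competes with a slightly derated fleet. The degree of the state bound must grow as $\epsilon\to0$, and no fully polynomial scheme exists unless P = PSPACE.**

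## I. Introduction

Storage is now installed at every level of the grid, with durations ranging from minutes to seasons. Devices that serve the same load cannot be optimized one at a time, because the value of the energy delivered by one depends on what the others deliver. Without knowing future prices or demand, the operator must decide how much to trade, which devices to use, and when to move energy between them. A planner who chooses the mix of devices must solve the same problem for every candidate mix.

For one price-taking device the answer is simple. In [1], Kefayati and Baldick consider a lossless device whose capacity is a multiple of its symmetric rate limit. They show that its value function is piecewise linear, with breakpoints at the multiples of that limit. The price statistics affect only the slopes, so one short list of states serves every price process. Related structure appears in [2], [3]. Losses, and the effect of such policies on the grid, are left open in [1]. For a single device with different buying and selling prices, Halman *et al.* [4] prove #P-hardness and give a fully polynomial approximation scheme for a variant.

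Much less is known for fleets. If the devices only discharge, a greedy rule minimizes unserved energy [5], [6]. With recharging, Zachary *et al.* [7] give heuristics and conditions for their optimality, and they name the control and dimensioning of heterogeneous fleets as an open challenge. Later work studies particular dispatch rules [8], [9], or sufficient conditions for treating a fleet as one battery [10]. Current bounds for stochastic dual dynamic programming are exponential in the number of devices [11]. The dimension-free bound of [12] concerns deterministic problems and is doubly exponential in the horizon.

In this paper we show that a short, price-independent list of states exists for whole fleets. For lossless symmetric devices that are not almost empty in aggregate, polynomially many states reproduce, in real time, everything that a slightly smaller fleet can do. We use this to approximate both optimal operation and the optimal mix of durations, including under nonconvex criteria such as loss of load. A different construction handles losses, for concave revenue and under bounds on the device parameters. We also prove two lower bounds showing that the dependence on the accuracy cannot be made polynomial. We know of no published polynomial-time approximation scheme for a rechargeable fleet with an unbounded number of different devices.

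Several tools are borrowed. Causal emulation of batteries is studied in [13], and finite abstractions of control systems in [14]. We use the geometric grouping of Karmarkar and Karp [15] and the classical idea of delta modulation. The lossy case combines inner approximation of value functions [16], approximate counting [17] and sparse grids [18]. The hardness proof uses Shen's version [20] of Shamir's protocol [19], in the spirit of [21].

Section II gives the model, Section III states and discusses the results, and Section IV lists open problems. The proofs are in the appendices.

## II. System Model

Time is divided into slots $t=0,\dots,T-1$, with $T\ge2$. A fleet $F$ is a finite set of devices. Device $i$ has five parameters: capacity $E_i>0$, initial charge $x_i(0)\in[0,E_i]$, discharge limit $p_i>0$, charge limit $q_i>0$, and round-trip efficiency $\eta_i\in(0,1]$. A *schedule* satisfies

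$$0\le x_i(t)\le E_i,\qquad -p_i\le \Delta x_i(t)\le q_i, \tag{1}$$

where $\Delta x(t)=x(t+1)-x(t)$. Its injection into the bus is

$$U(t)=\sum_i h_i(\Delta x_i(t)),\qquad h_i(z)=\min\{-z,-z/\eta_i\}. \tag{2}$$

This is the device model of [1], with charge measured as deliverable energy. A device is *ideal* if $\eta_i=1$ and $p_i=q_i$.

Prices and demand are driven by a finite Markov chain $s_t$, whose transition matrices are listed in the input. The operator observes $s_t$, chooses the moves of slot $t$, and earns $g_t(U(t),s_t)$. Throughout, $g_t(\cdot,s)$ is **nondecreasing**, vanishes at zero, and can be evaluated exactly in polynomial time. All input data are rational. The optimal value is

$$J^*(F)=\sup\ \mathbb E\sum_{t=0}^{T-1}g_t(U(t),s_t), \tag{3}$$

where the supremum is over causal policies.

Linear revenue at a nonnegative price gives the objective of [1]. Discounting is absorbed in $g_t$, and a terminal price is represented by enough further slots at that price. If $D_t(s)$ is the net demand, then, up to additive constants, $-(D_t-U)^+$ measures unserved energy and $-\mathbf 1\{U<D_t\}$ measures loss of load. Savings in generation cost also fit the model.

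The fleet $\alpha F$ is obtained by multiplying all parameters except the efficiencies by $\alpha$. If the $g_t$ are concave in $U$, scaling a policy shows that

$$J^*(\alpha F)\ge\alpha J^*(F),\qquad 0<\alpha\le1. \tag{4}$$

Our finite-state machines are *trellises*. A trellis is a finite directed graph with layers $0,\dots,T$ and one root in layer $0$. Its edges join consecutive layers and carry real labels, and every vertex before the last layer has an outgoing edge. Its schedules are the paths from the root, and its injections are the labels. Its *width* is the size of its largest layer.

For fleets or trellises $A$ and $B$, we say that $A$ *emulates* $B$, written $A\succeq B$, if schedules of $B$ can be mapped to schedules of $A$ so that:

- the move of $A$ in slot $t$ depends only on the moves of $B$ in slots $0,\dots,t$;
- $A$ injects at least as much as $B$ in every slot.

This relation involves neither prices nor probabilities. It turns every policy for $B$ into a policy for $A$ that earns at least as much on every sample path.

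## III. Near-Optimal Operation of Storage Fleets

We first treat ideal fleets. We only require that the fleet can initially deliver a fraction $1/\kappa$ of its rated power for one slot:

$$\sum_i\min\{x_i(0),p_i\}\ge\frac1\kappa\sum_i p_i. \tag{5}$$

Individual devices may be empty.

**Theorem 1.** *(a) Let $F$ be an ideal fleet satisfying (5), and let $0<\epsilon\le1/2$. There is a trellis $G$ with*

$$F\succeq G\succeq(1-\epsilon)F \tag{6}$$

*and width at most*

$$W=(\kappa T/\epsilon)^{O(\epsilon^{-3}\log(1/\epsilon))}. \tag{7}$$

*If all devices start at the same fraction of capacity, $\epsilon^{-3}$ can be replaced by $\epsilon^{-1}$. The trellis, and the rule by which $F$ emulates it, are computable in time polynomial in $W$ and the input length.*

*(b) There is an absolute constant $c>0$ with the following property. For $0<\epsilon\le c$ and $T\ge1/\epsilon$, there is an initially full ideal fleet for which every trellis satisfying (6) has width at least $T^{c/\sqrt\epsilon}$.*

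Appendix I contains the proof.

For fixed $\epsilon$ and $\kappa$, the state needed to optimize a fleet therefore has $O(\log T)$ bits, the same order as for one device. Some condition like (5) is necessary. An empty fleet can charge and return an arbitrarily small amount, and no finite trellis that it emulates can do so.

Grouping similar devices is not enough to prove (a). Full devices with powers $2^{-k}$ and capacities $2^k$ deliver on the order of $\sqrt t$ in $t$ slots. For $K$ devices, this quantity has at most $K+1$ linear pieces, so $\Omega(\log T)$ groups are needed. Tracking each group to the energy it moves in one slot gives $T^{\Omega(\log T)}$ states. Instead, we run slow devices in long blocks at full power or at rest, and let faster devices hold the rounding error. The number of states of a device is then proportional to a *ratio* of two durations, and the product of these ratios telescopes.

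**Theorem 2.** *Let $0<\epsilon\le1/2$.*

*(a) For an ideal fleet satisfying (5), a policy earning at least $J^*((1-\epsilon)F)$ can be computed in time polynomial in $W$ and the input length. If the revenues are concave, it earns at least $(1-\epsilon)J^*(F)$.*

*(b) Consider a finite catalogue of ideal device types, available in any size. Each has a duration $E/p\ge1$ and a positive price per unit of power. All start at the same fraction of capacity, which is at least $1/\kappa$. Given a budget $b$, one can compute a fleet costing at most $b$, with a policy that earns at least $J^*(F)$ for every catalogue fleet $F$ costing at most $(1-\epsilon)b$. The time is polynomial in the input length and $(\kappa T/\epsilon)^{O(\epsilon^{-1}\log(1/\epsilon))}$.*

Appendix II contains the proof.

Part (b) needs no concavity. If some catalogue fleet meets a loss-of-load standard, a slightly larger budget lets us compute a fleet and a policy that meet the same standard. The first guarantee in (a) also extends to any fixed number of buses, with a revenue that is nondecreasing in each injection: take the product of one trellis per bus.

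These constructions move energy between devices, which is costly when there are losses. For lossy fleets we use a different method and a benchmark with slightly lower efficiencies. Let $F_\epsilon$ be the fleet in which *all five* parameters of every device are multiplied by $1-\epsilon$.

**Theorem 3.** *Fix $\kappa\ge1$. Suppose that every device satisfies*

$$\eta_i\ge1/\kappa,\qquad 1/\kappa\le q_i/p_i\le\kappa,\qquad x_i(0)\ge E_i/\kappa, \tag{8}$$

*and that the revenues are concave and given by their linear pieces. For $\epsilon,\zeta\in(0,1/2]$, one can compute a deterministic policy for $F$ earning at least $(1-\zeta)J^*(F_\epsilon)$. The time is polynomial in the input length, $1/\zeta$ and $T^{O_\kappa(\epsilon^{-4}\log(1/\epsilon))}$.*

Appendix III contains the proof.

The sizes and durations of the devices are again unrestricted. The analysis rounds each charge at random, usually on a coarse grid, and refines a device's grid only after an unlucky run. With high probability, the total precision in use is $O(\log(T/\zeta))$ bits for fixed $\epsilon$ and $\kappa$.

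Theorem 1(b) limits trellises. Our last result limits all algorithms.

**Theorem 4.** *It is PSPACE-hard to distinguish instances whose least expected unserved energy is zero from those in which it is at least $1/T$. This holds for half-full ideal devices of unit power, with integer capacities and net demands of magnitude at most $T$. Hence, unless P = PSPACE, $J^*$ cannot be approximated within a factor $1-\epsilon$ in time polynomial in the input length and $1/\epsilon$, even for concave revenue.*

Appendix IV contains the proof. Without recharging, a greedy rule is optimal for this objective [5], [7].

## IV. Conclusion and Future Directions

Up to a small margin in size, an ideal fleet that is not almost empty has a price-independent description with polynomially many states. This makes its operation and dimensioning approximable in polynomial time. For operation under concave revenue, the scheme cannot be made fully polynomial unless P = PSPACE.

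The exponents are large, and we do not claim that the algorithms are practical as stated. For initially full fleets, the best exponent in Theorem 1 lies between the orders $\epsilon^{-1/2}$ and $\epsilon^{-1}\log(1/\epsilon)$. We do not know whether Theorem 3 holds without derating the efficiencies. Negative prices, self-discharge, and the flexible loads envisaged in [1] also remain to be treated.

## Appendix I – Proof of Theorem 1

Emulation is transitive, and it is preserved when systems are scaled or operated side by side. We write $A+\delta$ for $A$ with $\delta$ added to every injection. We use three facts, of which the first two also hold for lossy devices.

**(F1)** A device emulates any device whose five parameters are no larger. Copy each increment, truncating it at capacity. The larger device always holds at least as much charge and injects at least as much.

**(F2)** A device, and a set of scaled copies of it whose factors sum to one, emulate each other. In one direction, split the schedule proportionally. In the other, add the schedules and use the superadditivity of $h_i$.

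**(F3)** Under (5), $F$ can inject $\sum_i p_i/(\kappa T)$ in every slot. Let device $i$ discharge $\min\{x_i(0),p_i\}/T$ per slot.

For an ideal device, put $\tau=E/p$ and $\sigma=x(0)/p$, and call $x(t)/p$ its *level*. A fleet is *sorted* if its devices can be ordered so that both $\tau$ and $\sigma$ are nonincreasing. We assume that $1/\epsilon\ge8$ is an integer and prove (a) with $O(\epsilon)$ in place of $\epsilon$, which suffices.

The first lemma is used to reduce any fleet to a few sorted ones. Put $\Lambda=2^{1/\epsilon}$, and call a device *deep* if $\tau\ge2\Lambda^2(\sigma+1)$.

**Lemma 1.** *Let $A$ and $B$ consist of deep devices. Suppose that they have equal total power at each value of $\sigma$, and also at each value of $\tau$. Then $(1+4\epsilon)A\succeq B$.*

*Proof.* For an integer $n\ge0$, call a device of either fleet *young at $n$* if $\sigma+1\ge\Lambda^{n-1}$, and *old at $n$* if $\tau<2\Lambda^{n+1}$. No deep device is both. Partition the devices into *$n$-cells*: the young devices with a given $\sigma$, the old devices with a given $\tau$, and one cell for all the others. The two fleets have equal power in every cell.

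Take a schedule of $B$. For a device $i$ of $A$, let $\mu_i^n(t)$ be the power-weighted mean level of the devices of $B$ in the $n$-cell of $i$. For every $n$, the sum $\sum_i p_i\mu_i^n(t)$ is the total charge of $B$.

Let $\operatorname{lg}$ be the piecewise linear interpolation of $\log_2$ at the powers of two. Write $\epsilon\operatorname{lg}(t+1)=n+\vartheta$ with $0\le\vartheta<1$, and give device $i$ the level

$$(1-\vartheta)\mu_i^n(t)+\vartheta\mu_i^{n+1}(t). \tag{9}$$

This rule is causal and reproduces the injection of $B$. Its initial level is $\sigma_i$, since every device is young at $0$.

We check the capacity. The mean $\mu_i^n(t)$ is used only when $t+1<\Lambda^{n+1}$.

- If $i$ is young at $n$, then $\mu_i^n(t)\le\sigma_i+t\le\sigma_i+\Lambda^2(\sigma_i+1)\le\tau_i$.
- If $i$ is old at $n$, every device in its cell has duration $\tau_i$.
- Otherwise, $\mu_i^n(t)\le\Lambda^{n-1}+t\le2\Lambda^{n+1}\le\tau_i$.

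We next check the rate in a slot with $\Lambda^n\le t+1<\Lambda^{n+1}$. Formula (9) holds at both ends of the slot if we allow $\vartheta=1$. Each mean moves by at most $1$, and $\vartheta$ moves by at most $2\epsilon/(t+1)$. If $i$ is young at $n+1$, its two means coincide. Otherwise, every device in either of its two cells has $\sigma+1<\Lambda^n$, so both means lie in $[0,2(t+1)]$ at time $t$. Thus (9) moves by at most $1+4\epsilon$, and (F1) completes the proof. ■

The second lemma makes the powers geometric.

**Lemma 2.** *Let $A$ be sorted, with total power $P'$, and let $K\ge0$ be an integer with $(1+\epsilon)^{-K}P'\le\delta$. There is a fleet $B$ with nondecreasing durations and powers $\epsilon(1+\epsilon)^{-k-1}P'$, $k=0,\dots,K$, such that $A\succeq B$ and $(1+\epsilon)B+\delta\succeq A$.*

*Proof.* Lay the devices along $(0,P']$ in sorted order, each occupying a length equal to its power. Put $z_k=(1+\epsilon)^{-k}P'$, and use (F2) to cut the fleet into groups $(z_{k+1},z_k]$. Device $k$ of $B$ has power $z_k-z_{k+1}$ and the values of $\tau,\sigma$ found at $z_k$. These are the smallest values in group $k$, so $A\succeq B$.

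Device $k+1$ of $(1+\epsilon)B$ has the power of group $k$, and its $\tau,\sigma$ are at least all those in that group. Hence $(1+\epsilon)B$ emulates groups $0,\dots,K-1$. The remaining devices inject at most $z_K\le\delta$. ■

The third lemma is the main step. A *chain* is a fleet of ideal devices $0,\dots,L$ with $p_{k+1}\le\epsilon p_k$ and $1\le\tau_0\le\dots\le\tau_L$.

**Lemma 3.** *For a chain $C$ and $\delta>0$, there is a trellis $G$ of width at most $3\cdot10^L\tau_L\lceil2p_0/\delta\rceil$ such that $(1+12\epsilon)C\succeq G$ and $G+\delta\succeq C$.*

*Proof.* Put

$$v_k=\frac{p_k}{1-2\epsilon},\qquad \bar E_k=(1+6\epsilon)v_k\tau_k,\qquad \ell_k=\lceil\tau_{k-1}\rceil\quad(k\ge1).$$

Given a schedule $x$ of $C$, we construct charges $y_k$ for $k=L,\dots,0$. Each device takes on its own schedule and the error of the next slower device:

$$w_k=x_k+r_{k+1},\qquad r_k=w_k-y_k,\qquad r_{L+1}=0.$$

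For $k\ge1$ we maintain

$$r_k(0)=0,\qquad 0\le r_k\le3v_k\ell_k,\qquad |\Delta r_k|\le2v_k. \tag{10}$$

Since $v_{k+1}\le\epsilon v_k$ and $\ell_{k+1}\le2\tau_k$, property (10) for $k+1$ implies

$$w_k(0)=x_k(0),\qquad 0\le w_k\le\bar E_k,\qquad |\Delta w_k|\le v_k. \tag{11}$$

For $k=L$, (11) is immediate.

Fix $k\ge1$ and drop the index. Let $R$ round down to $w(0)+v\ell\mathbb Z$. Define

$$\lambda(0)=w(0),\qquad \lambda((j+1)\ell)=R(w(j\ell))-v\ell\quad(j\ge0),$$

and interpolate linearly. This rule is causal. By (11), the slope in each block is $-v$, $0$ or $v$.

By induction over the blocks, $\lambda\le w$. Indeed, $\lambda$ is at most the line $i\mapsto w(j\ell)-vi$ at both ends of block $j$, while $w(j\ell+i)$ is at least that line. In the other direction, for $0\le i\le\ell$,

$$w(j\ell+i)\le w(j\ell)+vi,\qquad \lambda(j\ell+i)\ge w(j\ell)-2v\ell-v(\ell-i).$$

So $w-\lambda\le3v\ell$. Set $y=\max\{\lambda,0\}$. Then $0\le y\le w$ and $|\Delta y|\le v$, and (10) follows.

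For $k=0$, let $y_0$ be $w_0$ rounded down to a multiple of $\delta_0=v_0/\lceil v_0/\delta\rceil$. Then $0\le r_0<\delta$, and $|\Delta y_0|\le v_0$ because $v_0$ is a multiple of $\delta_0$. Moreover,

$$\sum_k y_k=\sum_k x_k-r_0,$$

so the injection of $y$ is at least that of $x$ minus $\delta$.

It remains to count states. For $k\ge1$ and $i=t\bmod\ell_k$, the value $y_k(t)$ is zero or lies in

$$\bigl(x_k(0)+v_k\ell_k\mathbb Z+\{-v_ki,0,v_ki\}\bigr)\cap[0,\bar E_k].$$

This list does not depend on the schedule. As $\bar E_k\le2v_k\tau_k$, it has at most $10\tau_k/\tau_{k-1}$ entries, including zero. The list for $y_0$ has at most $3\tau_0\lceil2p_0/\delta\rceil$ entries. The product of these bounds is the stated width.

Take the product of the lists as layer $t\ge1$, and $y(0)$ as the root. Join $y$ to $y'$ when $|y_k-y_k'|\le v_k$ for all $k$, with label $\sum_k(y_k-y_k')$. Delete the vertices that cannot reach the last layer. The construction above gives $G+\delta\succeq C$. Every path is a schedule for devices with limits $v_k$, capacities $\bar E_k$ and initial charges at most $x_k(0)$. Since $(1+6\epsilon)/(1-2\epsilon)\le1+12\epsilon$, (F1) gives the other relation. ■

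*Proof of part (a).* Replace $p_i$ by $\min\{p_i,E_i\}$. Then replace $\sigma$ by $\min\{\sigma,T\}$ and $\tau$ by $\min\{\tau,2T\}$. The old and new devices emulate each other: if $\sigma\ge T$, both can discharge at full power throughout, and otherwise no level exceeds $2T$. Condition (5) still holds, and now $1\le\tau\le2T$. Let $P$ be the total power.

For a device that is not deep, $\tau/(\sigma+1)$ lies in $[1/2,2\Lambda^2)$. Increase $\tau$ by a factor less than $1+\epsilon$ so that this ratio is an integer power of $1+\epsilon$. The devices with a given ratio form a sorted fleet, and there are $O(\epsilon^{-2})$ ratios.

Lay the deep devices along an interval twice, once by decreasing $\sigma$ and once by decreasing $\tau$. Cut at all endpoints, and give each piece the $\sigma$ of the first arrangement and the $\tau$ of the second. The resulting fleet is sorted. Its devices are deep, because decreasing rearrangement preserves pointwise inequalities. Lemma 1 therefore applies in both directions.

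We now have a union $A$ of $m=O(\epsilon^{-2})$ sorted fleets, with durations at most $4T$, such that

$$(1+4\epsilon)F\succeq A,\qquad (1+4\epsilon)A\succeq F.$$

If all devices started at the same fraction of capacity, the normalized fleet is already sorted, and we take $A=F$ and $m=1$.

Put

$$d=\lceil\log_{1+\epsilon}(1/\epsilon)\rceil,\qquad \rho=\frac{\epsilon P}{\kappa T},\qquad \delta=\frac{\rho}{4md},\qquad K=\lceil\log_{1+\epsilon}(P/\delta)\rceil.$$

Apply Lemma 2 to each sorted fleet, and split the result into $d$ chains by the residue of $k$ modulo $d$. Let $G_0$ be the product of the trellises from Lemma 3, with labels added. Its width is at most

$$10^{m(K+1)}\bigl(12T\lceil2P/\delta\rceil\bigr)^{md}=(\kappa T/\epsilon)^{O(md)}.$$

Put $a=(1+4\epsilon)(1+12\epsilon)$ and $a'=(1+4\epsilon)(1+\epsilon)\le2$. The relations above give $aF\succeq G_0$ and $a'G_0+\rho\succeq F$. By (F3), $\epsilon F$ can supply the constant $\rho$. Hence

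$$(aa'+\epsilon)F\succeq a'G_0+\rho\succeq F.$$

Dividing by $aa'+\epsilon=1+O(\epsilon)$ proves (6). Every step is an explicit rational computation, of cost polynomial in $W$ and the input length. ■

*Proof of part (b).* Put $\gamma=7\sqrt\epsilon$, which we may assume is at most $1/2$. Let $n_1=\lceil1/\gamma\rceil$ and $n_{k+1}=\lceil(1+\gamma)n_k\rceil\le(1+2\gamma)n_k$. Let $K$ be the largest integer with $2n_{K+1}\le T$. Since $\gamma T\ge7\sqrt T$, we have $K=\Omega(\epsilon^{-1/2}\log T)$.

For $k=1,\dots,K$, device $k$ is full, with power $p_k=n_k^{-1/2}$ and duration $\tau_k=n_k+n_{k+1}$. Number the slots starting from $-n_{K+1}$. During $I_k=[-n_{k+1},n_{k+1})$, the fleet can deliver at most

$$\omega_k=\sum_jp_j\min\{\tau_j,2n_{k+1}\}\le4\sqrt{n_k}\sum_j(1+\gamma)^{-|j-k|/2}\le\frac{24\sqrt{n_k}}{\gamma}.$$

For $b\in\{0,1\}^K$, consider the schedule of $(1-\epsilon)F$ in which device $k$ discharges at full power during $[-n_{k+b_k},n_{k+1-b_k})$ and otherwise rests. Suppose that the paths emulating two different vectors $b,b'$ meet at time $0$. Let $k$ be the first index where they differ, say with $b_k=1$ and $b_k'=0$.

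Follow the path of $b$ until time $0$, and that of $b'$ afterwards. In the corresponding spliced schedule, each device $j<k$ runs for $\tau_j$ slots of $I_k$, and each device $j\ge k$ runs throughout $I_k$. The labels in $I_k$ therefore sum to at least

$$(1-\epsilon)\bigl(\omega_k+p_k(n_{k+1}-n_k)\bigr)\ge(1-\epsilon)(1+\gamma^2/24)\,\omega_k>\omega_k.$$

This contradicts $F\succeq G$. So the layer at time $0$ has at least $2^K$ vertices. ■

## Appendix II – Proof of Theorem 2

For (a), solve the finite dynamic program whose state is a vertex of $G$ together with $s_t$. By (6), its value is at least $J^*((1-\epsilon)F)$, and $F$ can emulate its optimal policy. The statement for concave revenue follows from (4).

For (b), take $\epsilon$ as in Appendix I. Cap the catalogue durations at $\kappa T$, keeping the initial fraction. This changes nothing, since such devices can discharge at full power throughout. Round the durations down to powers of $1+\epsilon$. Repeatedly delete any type for which another remaining type is at least as long and no more expensive. There remain $M=O(\epsilon^{-1}\log(\kappa T))$ types, with prices increasing in duration. Each is emulated by the original type from which it came.

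For every catalogue fleet $F$, there is a fleet $F'$ of the remaining types that costs no more and satisfies $(1+\epsilon)F'\succeq F$. Let $P$ be its total power. Apply Lemma 2 with $\delta=\epsilon P/(2\kappa T)$ and $K=\lceil\log_{1+\epsilon}(2\kappa T/\epsilon)\rceil$. The resulting fleet $B$ uses the cheapest type in each group, so it costs no more than $F$. Its power is at least $P/2$, so $\epsilon B$ supplies $\delta$ by (F3). Therefore

$$(1+\epsilon)(1+2\epsilon)B\succeq F.$$

Up to scale, $B$ is determined by a nondecreasing sequence of $K+1$ types. There are at most $2^{K+M}=(\kappa T/\epsilon)^{O(1/\epsilon)}$ such sequences. Scale each candidate to cost $b$, apply (a), and keep the candidate with the largest trellis value.

If $F$ costs at most $(1-4\epsilon)b$, one candidate is $\alpha B$ with $\alpha\ge1/(1-4\epsilon)$. Then $(1-\epsilon)\alpha\ge(1+\epsilon)(1+2\epsilon)$, so the trellis of that candidate emulates $F$. Rescaling $\epsilon$ completes the proof. ■

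## Appendix III – Proof of Theorem 3

We may assume that $\kappa$ and $1/\epsilon\ge4$ are integers and that $\zeta\le\epsilon/2$. It suffices to compete with $F_{2\epsilon}$.

*Merging devices.* Cap $p_i$ and $q_i$ at $E_i$. If $E_i>\kappa Tp_i$, reduce $E_i$ and $x_i(0)$ proportionally until equality holds; both versions of the device can discharge at full power throughout. These changes preserve (8). They preserve emulation in both directions, also after derating.

Round $p_i/E_i$, $q_i/E_i$, $x_i(0)/E_i$ and $\eta_i$ down to powers of $1-\epsilon$, and merge devices with equal ratios by (F2). This gives a fleet $B$ of $K=O_\kappa(\epsilon^{-4}\log T)$ devices, with

$$F\succeq B,\qquad B_\epsilon\succeq F_{2\epsilon}.$$

Each device of $B$ starts at a fraction at least $1/(2\kappa)$ of its capacity.

*The algorithm.* Put

$$\theta=\frac{\epsilon}{4\kappa},\qquad \delta=\frac{\theta^2}{512},\qquad H=K+\lceil\log_2(T/\zeta)\rceil.$$

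Let $\Gamma$ consist of the states $y$ of $B$ for which there are integers $j_k\ge0$ with $\sum_kj_k\le H$ and $y_k/E_k\in\delta4^{-j_k}\mathbb Z$. Then

$$|\Gamma|\le\binom{H+K}{K}(2/\delta)^K4^H\le(4/\delta)^K8^H. \tag{12}$$

Set $V_T=0$, and for every state $x$ define

$$V_t(x,s)=\max_{z,\mu}\Bigl\{g_t\Bigl(\sum_kh_k(z_k),s\Bigr)+\sum_{y\in\Gamma}\mu_y\,\mathbb E[V_{t+1}(y,s_{t+1})\mid s_t=s]\Bigr\}. \tag{13}$$

Here $-p_k\le z_k\le q_k$, and $\mu$ is a probability vector on $\Gamma$ with $\sum_y\mu_yy\le x+z$ coordinatewise. This is a feasible linear program. Its value is concave and nondecreasing in $x$.

We tabulate $V_t$ on $\Gamma$. Previously computed values enter only the objective, so the optimal vertices have polynomial size. A common denominator of the table thus grows by polynomially many bits per slot. With (12), this gives the stated running time.

In the actual state $x$, solve (13) and move to $x'=\min\{x+z,E\}$, coordinatewise. The truncation can only increase the injection, and $x'\ge\sum_y\mu_yy$. By concavity, monotonicity and backward induction, this policy earns at least $V_0$ at the initial state. It remains to show that this value is at least $(1-\zeta)J^*(B_\epsilon)$.

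*Rounding one device.* Let $x(t)$ now denote the trajectory of an optimal deterministic policy for $B_\epsilon$, and condition on the whole path of the chain. Consider one device, in units where its capacity in $B$ is $1$. Define a target $w$ and an increment $z$ by

$$w=(1+\theta)x+\theta,\qquad z=\Delta x+2\theta(\Delta x)^+=\Delta w+\theta|\Delta x|. \tag{14}$$

The increment satisfies the rate limits of $B$, and $\theta\le w\le1-\epsilon+2\theta$. If $a\ge1/(2\kappa)$ is the initial charge in $B$, then $w(0)\le a-\epsilon a+2\theta\le a$.

Divide time into epochs. An epoch closes with the first slot at which its accumulated $|\Delta x|$ reaches $1$. We define a random charge $Y$ and a precision $j$ as follows.

- At the start of an epoch, $j=0$, and $Y$ is $w$ rounded down to $\delta\mathbb Z$.
- In a slot that does not close the epoch, round $Y+z$ without bias to a neighbouring point of $\delta4^{-j}\mathbb Z$.
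- Increase $j$ by one when the sum of the rounding errors made at precision $j$ in this epoch exceeds $\theta2^{-j}/8$ in absolute value.

The errors made at precision $j$ total at most $\theta2^{-j}/8+\delta4^{-j}\le\theta2^{-j}/4$ in absolute value. So the total error within an epoch never exceeds $\theta/2$. By (14),

$$-\delta-\theta/2\le Y-w\le3\theta/2,$$

and hence $0\le Y\le1$. In a closing slot,

$$Y(t)+z(t)\ge w(t+1)-\delta+\theta-\theta/2\ge w(t+1)\ge Y(t+1).$$

In every slot, therefore, the conditional mean of $Y(t+1)$ is at most $Y(t)+z(t)$.

Before each random rounding, $Y$ lies on the current grid, so the rounding variance is at most $\delta4^{-j}|z|$. The values $|z|$ in the non-closing slots of an epoch sum to at most $2$. By Kolmogorov's maximal inequality for martingales, once precision $j$ is reached, the probability of reaching $j+1$ in the same epoch is at most

$$\frac{2\delta4^{-j}}{(\theta2^{-j}/8)^2}=\frac14.$$

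Consequently $\mathbb E\,2^{j(t)}\le\sum_{i\ge0}2^i4^{-i}=2$ at every time.

*Rounding the fleet.* Use independent coins for different devices. Markov's inequality gives

$$\mathbb P\Bigl\{\sum_kj_k(t)>H\text{ for some }t<T\Bigr\}\le T\,2^{K-H}\le\zeta. \tag{15}$$

At the first such $t$, abort: use $z=0$ from then on, and set all later states $Y$ to zero. Then $Y(t)\in\Gamma$ at all times.

The construction is causal, and its coins are independent of the chain. Given the past and $s_t$, the increment and the law of $Y(t+1)$ are feasible in (13) at $Y(t)$. Also, $Y(0)$ is at most the initial state of $B$. Hence $V_0$ at that state is at least the expected revenue of this process.

In a given slot, write the injection of the optimal policy for $B_\epsilon$ as $U^*=D-C$, where $D\ge0$ is discharge and $C\ge0$ is energy drawn for charging. Before an abort, our injection is

$$U=D-(1+2\theta)(1-\epsilon)C\ge D-(1-\zeta)C\ge\max\{U^*,(1-\zeta)U^*\}.$$

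If $U^*\ge0$, then (15) gives an expected revenue of at least $(1-\zeta)g_t(U^*,s_t)$. If $U^*<0$, concavity gives $g_t(U,s_t)\ge(1-\zeta)g_t(U^*,s_t)$, and the zero revenue after an abort satisfies the same bound. Summing over the slots and averaging over the chain completes the proof. ■

## Appendix IV – Proof of Theorem 4

We first show that a demand sequence on one bus can test the total charge of any subset of the devices. We then use such tests to check an interactive proof.

Fix integers $n,N\ge1$ and put $M=8n$. Device $i=1,\dots,N$ is ideal, with unit power, capacity $2iM$ and initial charge $iM$. During the first $n$ slots, $|x_i-iM|\le n$.

**Lemma 4.** *Let $S$ be a set of devices, and let $x^\circ$ be an integer vector with $|x_i^\circ-iM|\le2n$. One can construct, in time polynomial in $n$ and $N$, a sequence of integer demands in $[-N,N]$ with the following property. From any state with $|x_i-iM|\le n$, the unserved energy is at least $\sum_{i\in S}(x_i^\circ-x_i)$, and it can be made zero if that sum is nonpositive.*

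*Proof.* Each slot is *peak* or *off-peak*. Begin with $3n$ peak slots. Then, for $i=1,\dots,N$, add two consecutive runs of $iM+4n$ slots, one peak and one off-peak. The peak run comes first exactly when $i\in S$.

The *greedy rule* discharges as much as possible in peak slots and charges as much as possible in off-peak slots. It maximizes each device's net delivery in peak slots. Indeed, by backward induction, the largest remaining peak delivery is nondecreasing and 1-Lipschitz in the charge.

Suppose that device $i$ ends the first $3n$ slots within $4n$ of $iM$, and is greedy afterwards. In each pair of runs before its own, it moves at full rate and returns to the same charge. In the first run of its own pair, it empties if $i\in S$ and fills otherwise. From then on its trajectory is independent of its starting charge.

Under the greedy rule, its peak delivery is therefore $x_i+c_i$ if $i\in S$, and $c_i$ otherwise, for constants $c_i$. For $i\notin S$, the injection in each peak slot is independent of $x_i$.

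Modify the rule so that each device in $S$ moves linearly to $x_i^\circ$ during the first $3n$ slots. Its total peak delivery is still $x_i+c_i$. Set each peak demand equal to the injection of the modified rule when it starts from $x_i^\circ$ for $i\in S$ and from $iM$ otherwise. Set each off-peak demand to $-N$.

The peak demands sum to $\sum_{i\in S}x_i^\circ+\sum_ic_i$, which gives the lower bound. If $\sum_{i\in S}x_i\ge\sum_{i\in S}x_i^\circ$, the modified rule meets every demand. ■

*The protocol.* Take a quantified Boolean formula $Q_1z_1\cdots Q_kz_k\,(C_1\wedge\dots\wedge C_m)$. We may assume that each clause has at most three literals, on distinct variables, and that each variable occurs in at most five clauses. Deciding its truth remains PSPACE-hard: replace the occurrences of a variable by innermost existential copies, linked to it by a chain of equivalences.

Following [20], represent each clause by its multilinear 0–1 polynomial, and let $\Phi=\prod_lC_l$. For a variable $z$, define

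$$\forall_zf=f|_0f|_1,\qquad \exists_zf=1-(1-f|_0)(1-f|_1),\qquad L_zf=(1-z)f|_0+zf|_1.$$

Let $O_1,\dots,O_R$ be the sequence $Q_1,L_1,Q_2,L_1,L_2,\dots,Q_k,L_1,\dots,L_k$, where the subscripts name the variables. Put $\Phi_R=\Phi$ and $\Phi_{j-1}=O_j\Phi_j$. Then $\Phi_0$ is the truth value, and every $\Phi_j$ has degree at most five in each variable. We work in a prime field $\mathbb F$ with $10R\le|\mathbb F|\le20R$.

In round $j$, a univariate polynomial $f_j$ of degree at most five is announced. A uniform challenge $\xi_j\in\mathbb F$ then becomes the current value of the variable of $O_j$. After round $R$, field elements $w_1,\dots,w_m$ are announced. Let $o_j(f)$ be the result of applying $O_j$ to $f$; if $O_j=L_z$, evaluate it at the previous value of $z$, which is an earlier challenge. The checks are

$$\begin{aligned}
o_1(f_1)&=1, & f_j(\xi_j)&=o_{j+1}(f_{j+1})\quad(j<R),\\
f_R(\xi_R)&=w_m, & w_l&=w_{l-1}C_l\quad(1\le l\le m),
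\end{aligned} \tag{16}$$

where $w_0=1$ and $C_l$ is evaluated at the final values of its variables.

The *true* message $f_j^*$ is $\Phi_j$ as a function of the variable of $O_j$, with the other variables at their current values. The true $w_l^*$ are the partial products of the clauses. These values pass every check after the first, and they pass the first exactly when the formula is true.

*The storage instance.* Regard $f_1,\xi_1,\dots,f_R,\xi_R,w_1,\dots,w_m$ as registers $r=0,\dots,n-1$, with value sets $\Sigma_r$. Create one device for each pair $(r,v)$ with $v\in\Sigma_r$. This defines $n$ and $N$, both of polynomial size. Put

$$y_{r,v}(t)=x_{r,v}(t)-x_{r,v}(0)-(t-r-1)^+.$$

By the rate limit, $y_{r,v}(t)$ is nonincreasing for $t\ge r+1$. Write $y_r(A)=\sum_{v\in A}y_{r,v}$.

The chain has a main path of $n$ slots. In slot $r$, the net demand is $-1-\sum_{r'<r}|\Sigma_{r'}|$. If register $r$ is a challenge, the chain also displays a fresh uniform value $\xi$ in that slot. The following tests are due at time $r+1$:

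$$y_{r,v}\ge0\quad(v\in\Sigma_r),\qquad \sum_{r'\ne r}y_{r'}(\Sigma_{r'})\ge r,\qquad y_{r,\xi}\ge1\ \text{ for a challenge}. \tag{17}$$

Each check in (16) restricts one register $r$, namely $f_1$, $f_j$, $f_R$ or $w_l$ respectively, given at most four other registers $r_c$. For every assignment $(v_c)$ of those registers, let $A$ be the set of passing values. Add, at time $n$, the test

$$y_r(A)+\sum_c y_{r_c}(\Sigma_{r_c}\setminus\{v_c\})\ge1. \tag{18}$$

All these tests have the form required by Lemma 4. For a test due at time $t$, take $x^\circ_{r,v}=x_{r,v}(0)+(t-r-1)^+$, and add the right side of the test to one device in the tested set.

Let $Q$ be the number of tests due along a main path. It is polynomial and does not depend on the challenges. At each time, the chain leaves the main path for the demand sequence of each due test with probability $1/(2Q)$. After a test, or after the main path if no test starts, the demand is $-N$. The chain has polynomially many states, and it starts no test with probability at least $1/2$.

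*A true formula.* In slot $r$, charge by one unit the device for the true value of register $r$, which for a challenge is the displayed value. Charge all devices of earlier registers at full rate, and leave the others idle. All main demands are met, and (17) and (18) hold. By Lemma 4, no energy is unserved.

*A false formula.* It suffices to consider deterministic policies. For a given sequence of challenges, follow the policy along the main path. Let $\nu$ be the sum of its unserved energy and the violations of all due tests. By Lemma 4, the expected unserved energy is at least $\mathbb E\nu/(4Q)$.

In each main slot, $\sum_{r,v}y_{r,v}$ grows by at most one plus the unserved energy. Together with (17), this gives

$$\sum_v y_{r,v}(r+1)^+\le1+\nu.$$

Divide the vector $(y_{r,v}(r+1)^+)_v$ by the larger of $1$ and its sum, and call the result $\mu_r$. It has mass at most one and depends only on the challenges displayed up to slot $r$. Moreover, $y_r(A)\le\mu_r(A)+\nu$ at all times from $r+1$ on. Test (18) therefore implies

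$$1-\mu_r(A)\le\sum_c\bigl(1-\mu_{r_c}(v_c)\bigr)+6\nu. \tag{19}$$

Define the defect $d(r)=1-\mu_r(\text{true value of }r)$. By (17), each challenge has defect at most $2\nu$. Apply (19) with the true values as the $v_c$. With $d(w_0)=0$, and with $f_{R+1}$ standing for $w_m$, we obtain

$$d(w_l)\le d(w_{l-1})+12\nu,\qquad d(f_j)\le d(f_{j+1})+12\nu+e_j.$$

Here $e_j$ is the mass that $\mu_{f_j}$ gives to polynomials $f\ne f_j^*$ with $f(\xi_j)=f_j^*(\xi_j)$. Both $\mu_{f_j}$ and $f_j^*$ are fixed before $\xi_j$ is drawn, so $\mathbb Ee_j\le5/|\mathbb F|\le1/(2R)$.

Since $f_1^*$ fails the first check, (19) also gives $d(f_1)\ge1-6\nu$. Combining these inequalities yields

$$1\le12(R+m+1)\,\mathbb E\nu+\tfrac12.$$

The expected unserved energy is thus at least $1/(96Q(R+m+1))$. Pad the horizon, keeping it polynomial, so that this is at least $1/T$ and all capacities and demands are at most $T$ in magnitude.

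Finally, take the concave revenue $g_t=D_t^+-(D_t-U)^+$. Then $0\le J^*\le NT$, and $J^*$ equals the computable number $\mathbb E\sum_tD_t^+$ minus the least expected unserved energy. An approximation with $\epsilon=1/(2NT^2)$ distinguishes the two cases. ■
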